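# On the Kernel Smoother Selected by SGD and Input-Smoothness of All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Ying used the product of weights and inputs in the first layer to bound the input gradient of a network at minima that are linearly stable for SGD. We use the same product to determine which function SGD learns, with no stability assumption. The inputs have a few informative coordinates and many irrelevant Gaussian ones. The first layer has orthonormal rows, and the upper layers, whose capacity is unlimited, are trained faster than the first. Although this network can memorize its training set, we prove that SGD brings it to the Gaussian kernel smoother of that set and keeps it there for exponentially many steps. The squared bandwidth is $\eta(d-m)/(2B)$, where $\eta$ is the learning rate, $B$ the batch size, $d$ the input dimension and $m$ the width. It does not depend on the data. Consequently SGD controls Sobolev seminorms of every order, gives adversarial robustness, and attains the minimax rate for Lipschitz targets when $\eta$ is tuned. We also prove a one-sided version for an unconstrained first layer.

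## 1 Introduction

Stochastic gradient descent (SGD) with a large learning rate and a small batch tends to produce networks that vary slowly with their input. Two kinds of analysis address this effect. One takes the learning rate to zero and follows a slow drift along the set of minima [12]. The other fixes the learning rate and asks which minima are linearly stable [22].

Ma and Ying [13] connected the second kind to input-smoothness. The first layer sees its weights $W$ and the input $x$ only through $Wx$, so a bound on the gradient in $W$ is also a bound on the gradient in $x$. From moment stability they obtained a first-order Sobolev bound at the training points, with the characteristic factor $\|W\|\sqrt{2B/\eta}\,/\|x\|$. Their generalization bound assumes, in addition, that the model is smooth near the minimum.

The stability theory has since been sharpened [14] and extended to nonlinear dynamics [8, 15]. It yields generalization bounds for two-layer ReLU networks [23, 17]. These results restrict the set of possible solutions without saying which one is found. Moreover, moment stability is stronger than what convergence requires [8].

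We therefore ask two questions: (1) *Which function does SGD learn at a given learning rate?* (2) *Can its smoothness be derived from the dynamics alone?* We answer both for classification with cross-entropy, when the input is $x=(u,\xi)\in\mathbb R^d$. The label depends only on the low-dimensional part $u$. The irrelevant part $\xi$ is Gaussian and is redrawn whenever an example is used. We call everything above the first layer the *head*.

***(Main result)*** *Take a training set $(u_i,y_i)_{i\le n}$ in general position, and let $d$ be large. Let the first layer have $m$ orthonormal rows, with $m/d\in(0,1)$ fixed, and initialize it at random. Keep the head close to optimal for the current first layer. Then from step $O(d)$ to step $e^{cd}$, up to an arbitrarily small error, the network is the kernel smoother*

$$p_{h,y}(v)=\frac{\sum_{i:\,y_i=y}e^{-\|v-u_i\|^2/2h^2}}{\sum_{i}e^{-\|v-u_i\|^2/2h^2}},\qquad h^2=\frac{\eta\,(d-m)}{2B},\tag{1}$$

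*evaluated at $v=u+h\zeta$, where $\zeta$ is a standard Gaussian projection of $\xi$.*

The formal statement is Theorem 1. Formula (1) is the Nadaraya–Watson estimator [16]. No noise is ever added to $u$, and a first layer that ignored $\xi$ would let the head interpolate the labels. The smoothing is caused by SGD.

The mechanism is as follows. Weights on the irrelevant coordinates pass Gaussian noise to the head. Since weights and inputs are multiplied, this is equivalent to blurring $u$ with some covariance $\Sigma$. Let $M$ be the block of $W$ acting on $u$, so that $M^TM=(I+\Sigma)^{-1}$. Let $K$ be the second moment matrix of the loss gradient in $u$. To leading order, one step changes $M^TM$ on average by

$$\eta\,(K\Sigma+\Sigma K)-\frac{\eta^2(d-m)}{B}K=\eta\big[K(\Sigma-h^2I)+(\Sigma-h^2I)K\big].\tag{2}$$

The first term on the left is descent, which removes blur. The second is the square of the stochastic gradient, which adds blur. The data enter only through $K$, and the same $K$ multiplies both terms. Hence the data affect the speed of convergence but not its limit.

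Several ingredients come from earlier work. The survival of an $\eta^2$ term in high dimension is classical [18, 3], and it produces noise floors in specific teacher–student models, for example [11]. Bietti, Bruna and Pillaud-Vivien [4] studied an orthonormal first layer under a fast nonparametric head. They used gradient flow, which has no such term. Near a quadratic minimum, SGD has isotropic fluctuations if its noise covariance equals the Hessian [10], and related balance equations appear in [24]. The idea that weight noise turns a layer into a noisy channel is due to [19, 2]. Noise added deliberately to the inputs is known to yield kernel regression [21, 5]. To our knowledge, no earlier result derives such an estimator, or its bandwidth, from the dynamics of SGD.

Our contributions are:

1. We identify the function that constant-step SGD learns in this model (Theorem 1). The result also holds for a concrete network whose first layer and readout are updated together on the same minibatches (Theorem 2).
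2. We bound input derivatives of every order, with constants independent of the sample size and of the size of the head (Theorem 4). For an unconstrained first layer (Theorem 3), the bound of order $q$ is the $q$-th power of the factor found by Ma and Ying.
3. We obtain the minimax generalization rate in the intrinsic dimension, and a bound on the adversarial loss (Theorems 5 and 6).

## 2 Preliminaries

**Basic notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\preceq$ for the positive semidefinite order. Labels lie in a finite set, and $\mathbf e_y$ is the indicator vector of the label $y$.

**Problem settings.** The input is $x=(u,\xi)\in\mathbb R^r\times\mathbb R^{d-r}$. The pair $(u,y)$ has a law $\mu$ with $\|u\|\le R$, and $\xi\sim N(0,I)$ is independent of it. The main example of $\mu$ is the empirical law of a training set. A population law gives online SGD. Labels of $\mu$-probability zero are discarded, so the network gives them probability zero.

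The network is $f(x)=\pi(z)$ with $z=Wx\in\mathbb R^m$, where the head $\pi$ returns a probability vector. We write

$$\ell(z,y)=-\log\pi_y(z),\qquad g=\nabla_z\ell(z,y),\qquad W=(M,N),\qquad Q=NN^T,$$

so that $z=Mu+N\xi$. Sobolev seminorms are taken under the training distribution:

$$|f|_{q,p}=\max_y\big(\mathbb E\|\nabla_x^qf_y(x)\|_F^p\big)^{1/p}.$$

**Definition 1.** The *exact head* for $W$ is $\pi^*_y(z)=\mathbb P(y\mid z)$, the minimizer of $\mathbb E\ell$ over all heads. A head is *$(\Lambda,\delta)$-fitted* if its expected loss is within $\delta$ of this minimum, and each $\ell(\cdot,y)$ is $C^2$ with gradient and Hessian of norm at most $\Lambda$.

At step $t$ a head $\pi_t$ is chosen using only the past, and $f_t(x)=\pi_t(W_tx)$. Then $B$ independent examples are drawn. When $W_tW_t^T=I$, the first layer follows the usual SGD on subspaces [6]:

$$W_{t+1}=(I+\eta^2G_tG_t^T)^{-1/2}(W_t-\eta G_t),\qquad G_t=\frac1B\sum_{b=1}^Bg_b\,x_b^T(I-W_t^TW_t).\tag{3}$$

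This keeps the rows orthonormal, so the norm of the first layer is always $1$. We also consider plain SGD,

$$W_{t+1}=W_t-\frac\eta B\sum_{b=1}^Bg_bx_b^T.\tag{4}$$

A run is stopped if $Q_t$ becomes singular. This does not happen on the events described by our theorems.

For a matrix $\Sigma\succ0$, define the kernel smoother

$$p_{\Sigma,y}(v)=\frac{\int \mathbf 1_{y'=y}\;e^{-\frac12(v-u')^T\Sigma^{-1}(v-u')}\,d\mu(u',y')}{\int e^{-\frac12(v-u')^T\Sigma^{-1}(v-u')}\,d\mu(u',y')}.$$

We abbreviate $p_h=p_{h^2I}$, in agreement with (1).

**Proposition 1.** *Suppose $Q\succ0$ and $M$ has rank $r$. Put $\Sigma=(M^TQ^{-1}M)^{-1}$ and $\zeta=\Sigma^{1/2}M^TQ^{-1}N\xi$. Then $\zeta\sim N(0,I_r)$, and with the exact head*

$$f(u,\xi)=p_\Sigma(u+\Sigma^{1/2}\zeta).$$

*If $WW^T=I$ and $A=M^TM$, the hypothesis means $0\prec A\prec I$, and then $\Sigma=A^{-1}-I$.*

We call $\Sigma$ the *bandwidth matrix* of $W$. For a training set of distinct points, the training loss tends to zero as $\Sigma\to0$.

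**Definition 2.** Let $\ell_\Sigma(v,y)=-\log p_{\Sigma,y}(v)$, and put

$$\gamma^*=\nabla_v\ell_\Sigma(u+\Sigma^{1/2}\zeta,y),\qquad K(\Sigma)=\mathbb E\,\gamma^*\gamma^{*T}.$$

The law $\mu$ is *nondegenerate* if $K(\Sigma)\succ0$ for every $\Sigma\succ0$.

**Proposition 2.** *Draw $n\ge2r$ points $u_i$ independently from a law that gives no mass to any affine hyperplane. Almost surely, every labeling of them that uses at least two labels has a nondegenerate empirical law.*

All proofs are in the appendix.

## 3 The bandwidth selected by SGD

Our main theorem determines the bandwidth matrix along the nonlinear dynamics (3).

**Theorem 1.** *Fix a nondegenerate $\mu$, a batch size $B$, and numbers $h>0$, $\alpha\in(0,\frac12)$, $\varepsilon>0$. There is $\delta_0>0$, and for each $\Lambda\ge1$ there are $c,C>0$, such that the following holds.*

*Let $d-m\ge C$ and $\eta=2Bh^2/(d-m)$. Run (3) from a matrix $W_0$ with orthonormal rows and $\alpha I\preceq M_0^TM_0\preceq(1-\alpha)I$. Suppose that each head is exact or $(\Lambda,\delta_0\Lambda^{-8})$-fitted. Then, with probability at least $1-e^{-c(d-m)}$,*

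$$\|\Sigma_t-h^2I\|\le\varepsilon\qquad\text{and}\qquad\sup_{\|u\|\le R}\mathbb E_\xi\big\|f_t(u,\xi)-p_h(u+h\zeta_t)\big\|^2\le\varepsilon\tag{5}$$

*hold simultaneously for all $C(d-m)\le t\le e^{c(d-m)}$.*

**Remark 1.** Suppose $2\alpha\le m/d\le1-2\alpha$ and $W_0$ is uniformly distributed. For each unit vector $w$, the variable $\|M_0w\|^2$ is $\mathrm{Beta}(\frac m2,\frac{d-m}2)$, which concentrates exponentially at $m/d$. A finite net in $\mathbb R^r$ then gives the condition on $M_0$ with probability $1-e^{-\Omega(d)}$. So a first layer of proportional width needs no warm start.

**Remark 2.** The architecture of the head and the method used to fit it are arbitrary, and the limit does not depend on $\Lambda$. The second bound in (5) covers every $u$ in the ball, including points outside the training set.

The limit is not a critical point of the training loss. Gradient flow has the drift $K\Sigma+\Sigma K$, whose trace is positive, so it cannot rest at any $\Sigma\succ0$. An analysis of stability around minima therefore cannot detect the state in which SGD spends exponentially many steps.

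The assumption on the head can be derived for a network trained in a single loop. Let $\mathcal H$ be the Sobolev space $H^\nu(\mathbb R^m)$ with an integer $\nu>m/2+2$, and let $k$ be its reproducing kernel. Take $\pi_t=\operatorname{softmax}F_t$, where $F_t$ has one component in $\mathcal H$ for each label. This is a trained readout on a fixed, infinitely wide feature layer. Start from $F_0=0$ and update it on the minibatch used in (3):

$$F_{t+1}=(1-\kappa\eta\lambda)F_t-\frac{\kappa\eta}B\sum_{b=1}^B\big(\pi_t(z_b)-\mathbf e_{y_b}\big)\,k(z_b,\cdot).\tag{6}$$

**Theorem 2.** *Fix $\mu,B,h,\alpha,\varepsilon$ as in Theorem 1, and fix $m\ge r$. For every sufficiently small $\lambda>0$ and then every sufficiently large $\kappa$, there are $c,C>0$ such that the conclusion of Theorem 1 holds for the joint iteration (3), (6), under the same conditions on $d$, $\eta$ and $W_0$.*

The ratio $\kappa$ of the two learning rates does not grow with $d$. The weight decay $\lambda$ can be arbitrarily small, so it is not the source of the smoothing.

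Without the orthonormality constraint, the same balance gives a lower bound on the noise that reaches the head.

**Theorem 3.** *Let $\mu$ be arbitrary and run plain SGD (4) with exact heads. Put $T=\eta d/(2B)$, and suppose $TI\preceq Q_0\preceq b_0TI$. For $0<\varepsilon\le\frac12$ and every integer $t_1\ge1$,*

$$\mathbb P\big(Q_t\succeq(1-\varepsilon)TI\ \text{ for all }t\le t_1\big)\ \ge\ 1-\frac{C\,m\,t_1}{\varepsilon^2d^2},$$

*where $C$ depends only on $B$, $b_0$ and $r$.*

Independent $N(0,\sigma^2/d)$ weights with $m\ll d$ give $Q_0\approx\sigma^2I$, so the hypothesis holds for this standard initialization when $T<\sigma^2$. The bound lasts for $o(d^2/m)$ steps, while the natural time scale of the dynamics is $d$ steps.

## 4 Sobolev regularization of all orders

We now turn the noise in the first layer into smoothness in the input. For $Q\succ0$ define

$$\beta(W)=\|Q^{-1/2}W\|=\big(1+\|M^TQ^{-1}M\|\big)^{1/2}.$$

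**Theorem 4.** *Suppose $Q\succ0$ and the head is exact. For every integer $q\ge1$ and every $1\le p<\infty$,*

$$|f|_{q,p}\le C_{q,p,r}\,\beta(W)^q.$$

*The constant does not depend on $\mu$, $d$ or $m$.*

Theorems 1 and 3 bound $\beta$ along the run.

**Corollary 1.** *Let the heads be exact. On the event and in the time range of Theorem 1, with $\varepsilon\le h^2/2$,*

$$|f_t|_{q,p}\le C_{q,p,r}\Big(1+\frac{4B}{\eta(d-m)}\Big)^{q/2}.\tag{7}$$

*On the event and in the time range of Theorem 3,*

$$|f_t|_{q,p}\le C_{q,p,r}\left(\frac{\|W_t\|}{\sqrt d}\sqrt{\frac{2B}{(1-\varepsilon)\eta}}\right)^{q}.\tag{8}$$

Since $\|x\|\approx\sqrt d$, the base in (8) is the factor found in [13]. Here it controls every derivative, and the number of parameters does not appear. In (7) the norm of the weights is absent as well.

**Discussion on the sharpness of the bounds.** Take $r=1$, $\Sigma=h^2$, and two training points $\pm h$ with different labels. One output of the network is $(1+e^{-2s})^{-1}$, where $s=u/h+\zeta$. The law of $s$ does not depend on $h$, and $\|\nabla_xs\|=\beta$. Hence $|f|_{q,p}=c_{q,p}\beta^q$ with $c_{q,p}>0$. The exponent in Theorem 4 cannot be improved for any $q$ or $p$.

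## 5 Generalization and adversarial robustness

Let $\mu$ be the empirical law of $n\ge2r$ independent samples from a population with $\|u\|\le R$. Assume that the population law of $u$ gives no mass to affine hyperplanes. It may still live on a curved manifold of low dimension. Let $p^*(u)$ be the vector of true label probabilities, and assume that $p^*$ is $L$-Lipschitz on $\mathbb R^r$. Let $\mathcal N(h)$ be the least number of sets of diameter at most $h$ that cover the support of $u$.

With $u$ drawn from the population, define the test errors

$$\mathcal E(f)=\mathbb E\|f(u,\xi)-p^*(u)\|^2,\qquad\mathcal E_h=\mathbb E\|p_h(u+h\zeta)-p^*(u)\|^2.$$

By Proposition 2, Theorems 1 and 2 apply to almost every sample that contains two labels. If only one label occurs, the network is constant and equals $p_h$.

**Theorem 5.** *Whenever (5) holds, $|\mathcal E(f_t)^{1/2}-\mathcal E_h^{1/2}|\le\varepsilon^{1/2}$. On average over the training set,*

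$$\mathbb E\,\mathcal E_h\le rL^2h^2+\frac{22\,\mathcal N(h)}n.\tag{9}$$

*On the other hand, for every $n$, almost surely*

$$\liminf_{h\to0}\mathcal E_h\ge\mathbb E\min_y\|\mathbf e_y-p^*(u)\|^2.\tag{10}$$

If the data have intrinsic dimension $d_0$, meaning $\mathcal N(h)\lesssim h^{-d_0}$, then

$$\frac{\eta(d-m)}B\asymp n^{-2/(2+d_0)}\qquad\text{gives}\qquad\mathbb E\,\mathcal E_h\lesssim n^{-2/(2+d_0)}.$$

This is the minimax rate for Lipschitz functions of $d_0$ variables [20]. It holds throughout the exponentially long time range, so no stopping time has to be tuned. With noisy labels, (10) shows that a vanishing learning rate leaves an error that does not decrease with $n$. In these statements $d-m$ is taken large after the training set and $h$ are fixed.

**Adversarial robustness.** The quantity $\beta$ also controls worst-case perturbations of all $d$ coordinates.

**Theorem 6.** *Suppose $Q\succ0$ and the head is exact. Under the training distribution, for every radius $\varrho>0$,*

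$$\mathbb E\sup_{\|x'-x\|\le\varrho}\ell(Wx',y)\le\mathbb E\,\ell(Wx,y)+2\sqrt r\,\beta\varrho+\tfrac12\beta^2\varrho^2.$$

At the limit in Theorem 1 we have $\beta^2=1+h^{-2}$. For $h\le1$, the guaranteed radius is therefore proportional to $\sqrt{\eta(d-m)/B}$.

## 6 Conclusion

In the model studied here, SGD converts irrelevant input coordinates into a Gaussian blur of the relevant ones, and the learning rate sets the width of the blur. This determines the learned function. Smoothness of all orders, robustness and optimal generalization follow from its formula.

The setting differs from that of [13]. We need cross-entropy, freshly drawn Gaussian coordinates, and a head that moves faster than the first layer. The exact limit is proved for orthonormal rows, and the single-loop result needs a fixed width and a nonvanishing initial overlap. Equal learning rates in all layers, and irrelevant coordinates that stay fixed across epochs, remain open.

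## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1, and identities for the exact head

Given $(u,y)$, the vector $z$ has law $N(Mu,Q)$. By Bayes' rule,

$$\pi^*_y(z)\ \propto\ \int\mathbf 1_{y'=y}\exp\Big(u'^TM^TQ^{-1}z-\tfrac12u'^TM^TQ^{-1}Mu'\Big)\,d\mu(u',y').\tag{11}$$

If $M$ has rank $r$, this equals $p_{\Sigma,y}(v)$ at $v=\Sigma M^TQ^{-1}z=u+\Sigma^{1/2}\zeta$. The covariance of $\zeta$ is $\Sigma^{1/2}M^TQ^{-1}M\Sigma^{1/2}=I$. If $WW^T=I$, then $Q=I-MM^T$, so $M^TQ^{-1}M=A(I-A)^{-1}$. ∎

Let $\ell^*$ and $g^*$ be the loss and gradient of the exact head, and put $H=\mathbb E\,g^*g^{*T}$.

**Lemma 1.** *If $Q\succ0$, then for every $p\ge1$*

$$\mathbb E[g^*\mid z]=0,\qquad\mathbb E[g^*(N\xi)^T]=HQ,\qquad\mathbb E\|Q^{1/2}g^*\|^p\le C_{p,r}.$$

*If also $M$ has rank $r$, then $M^Tg^*=\gamma^*$ and $\mathbb E[\gamma^*u^T]=-K(\Sigma)\Sigma$.*

*Proof.* Differentiating (11) and using $N\xi=z-Mu$ gives

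$$Qg^*=-M\big(\mathbb E[u\mid z,y]-\mathbb E[u\mid z]\big)=\mathbb E[N\xi\mid z,y]-\mathbb E[N\xi\mid z].\tag{12}$$

Hence $\mathbb E[g^*\mid z]=0$. Since $g^*$ is a function of $(z,y)$, every square-integrable vector $X$ satisfies

$$\mathbb E[g^*X^T]=\mathbb E\big[g^*(\mathbb E[X\mid z,y]-\mathbb E[X\mid z])^T\big].$$

Taking $X=N\xi$ gives $HQ$.

By (12), $Q^{1/2}g^*$ lies in the range of $Q^{-1/2}M$, which has dimension at most $r$. It is a difference of two conditional expectations of the projection of $Q^{-1/2}N\xi\sim N(0,I)$ onto that range. Jensen's inequality gives the moment bound.

Finally, $M^Tg^*=\gamma^*$ by the chain rule. So (12) gives $\mathbb E[u\mid z,y]-\mathbb E[u\mid z]=-\Sigma\gamma^*$, and taking $X=u$ proves the last claim. ∎

Derivatives of $\ell_\Sigma$ of positive order are differences of posterior cumulants of the bounded vector $\Sigma^{-1}u$. Each is therefore bounded, uniformly in $v$ and in $\Sigma$ from a compact set of positive definite matrices. By bounded convergence, $K$ is continuous.

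### A.2 One step of SGD

In A.2–A.5, the constants $a_0$ and $C$ depend only on $\mu,R,B,h,\alpha$, and subscripts show any further dependence. Put $a_*=1/(1+h^2)$. For $0\prec A\prec I$ with eigenvalues $a_1,\dots,a_r$, let

$$V(A)=\sum_{i=1}^r\Big[a_*\log\frac{a_*}{a_i}+(1-a_*)\log\frac{1-a_*}{1-a_i}\Big].$$

This function is smooth, convex and nonnegative, and its sublevel sets are compact. It vanishes only at $A=a_*I$, that is, at $\Sigma=h^2I$. Define

$$v_0=2+\max\{V(A):\alpha I\preceq A\preceq(1-\alpha)I\},\qquad\mathcal C=\{V\le v_0\}.$$

Let $\bar V=\chi(V)$, where $\chi$ is smooth and nondecreasing, equals the identity on $[0,v_0+1]$, and is constant on $[v_0+2,\infty)$. Extend $\bar V$ by that constant to all symmetric matrices. Its first two derivatives are bounded.

Let $J(A)=K(\Sigma-h^2I)+(\Sigma-h^2I)K$ be the drift in (2), where $\Sigma=A^{-1}-I$ and the matrix $K$ is evaluated at $\Sigma$. We have

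$$\nabla V=A^{-1}(I-A)^{-1}(A-a_*I),\qquad\Sigma-h^2I=-a_*^{-1}A^{-1}(A-a_*I).$$

These two matrices commute, so on $\mathcal C$

$$\langle\nabla V,J\rangle=-\frac2{a_*}\operatorname{tr}\big[KA^{-2}(I-A)^{-1}(A-a_*I)^2\big]\le-a_0V(A)\tag{13}$$

for some $a_0>0$. The inequality uses that, on $\mathcal C$, the matrix $K$ is uniformly positive definite and $V(A)\le C\|A-a_*I\|_F^2$.

**Lemma 2.** *Let $WW^T=I$ and $A\in\mathcal C$, and suppose $\|g\|\le\Lambda$ everywhere. Put $\rho^2=\mathbb E\|M^T(g-g^*)\|^2$, and let primes denote values after one step of (3). There is a random variable $S\ge1$ with $\mathbb Ee^{S/C}\le2$ such that*

$$\|M'-M\|+|\bar V(A')-\bar V(A)|\le C_\Lambda\eta S,$$

$$\mathbb E\big[\bar V(A')-\bar V(A)\big]\le\eta\big[-a_0V(A)+C(\rho+\rho^2)+C_\Lambda\sqrt\eta\,\big].$$

*Proof.* Let $\bar x=(I-W^TW)x$. Its first $r$ coordinates are

$$\bar u=u-M^Tz=(I-A)u-M^TN\xi,$$

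which is a bounded vector plus an $r$-dimensional Gaussian with covariance at most $I$. Likewise, $\bar x$ is a vector of norm at most $R$ plus an independent centered Gaussian. The covariance of this Gaussian is at most $I$, has rank at most $d-m$, and has trace at least $d-m-r$. For two independent examples it follows that

$$\mathbb E\big|\|\bar x_1\|^2-(d-m)\big|\le C\sqrt{d-m},\qquad\mathbb E(\bar x_1\cdot\bar x_2)^2=\|\mathbb E\,\bar x\bar x^T\|_F^2\le C(d-m).\tag{14}$$

Since $\eta(d-m)=2Bh^2$, the variable

$$S=1+\sum_{b=1}^B\big(\|\bar u_b\|+\eta\|\bar x_b\|^2\big)$$

has the stated exponential moment.

Write $G_u=B^{-1}\sum_bg_b\bar u_b^T$ and $P=\eta^2GG^T$. Then $\|G_u\|\le\Lambda S$, $\|P\|\le\Lambda^2\eta S$, and

$$M'=(I+P)^{-1/2}(M-\eta G_u).$$

Thus $\|M'-M\|\le C_\Lambda\eta S$. As $\|M\|,\|M'\|\le1$, we also have $\|A'-A\|\le2\|M'-M\|$. This proves the first claim.

Next,

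$$A'-A=-\eta(M^TG_u+G_u^TM)-M^TPM+O_\Lambda(\eta^2S^2).$$

For $\eta S\le1$, this follows by expanding $(M-\eta G_u)^T(I+P)^{-1}(M-\eta G_u)$. For $\eta S>1$, it holds because every other term is $O_\Lambda(\eta S)$. With $\gamma=M^Tg$,

$$M^TPM=\frac{\eta^2}{B^2}\sum_{b,b'}(\bar x_b\cdot\bar x_{b'})\,\gamma_b\gamma_{b'}^T.$$

Applying (14) and $\|\gamma\|\le\Lambda$, we get

$$\mathbb E[A'-A]=-\eta\,\mathbb E\big[\gamma\bar u^T+\bar u\gamma^T+2h^2\gamma\gamma^T\big]+O_\Lambda(\eta^{3/2}).$$

By Cauchy–Schwarz, replacing $\gamma$ by $\gamma^*$ changes the expectation on the right by at most $C(\rho+\rho^2)$. By Lemma 1,

$$\mathbb E[\gamma^*\bar u^T]=\mathbb E[\gamma^*u^T]-\mathbb E[\gamma^*z^T]M=-K\Sigma.$$

So the main term is $\eta J(A)$. A second-order Taylor bound for $\bar V$, together with (13), finishes the proof. ∎

### A.3 Fitted heads

**Lemma 3.** *Let $WW^T=I$ and $A\in\mathcal C$. If the head is $(\Lambda,\delta)$-fitted with $\Lambda\ge1\ge\delta>0$, then*

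$$\mathbb E\|M^T(g-g^*)\|^2\le C\Lambda^2\delta^{1/4},\qquad\sup_{\|u\|\le R}\mathbb E_\xi\|\pi(z)-\pi^*(z)\|^2\le C\sqrt\delta.$$

*Proof.* Cauchy–Schwarz with the Gaussian likelihood ratio gives, for $\phi\ge0$ and all $u,u'$,

$$\mathbb E_\xi\,\phi(Mu+N\xi)\le e^{\frac12(u-u')^T\Sigma^{-1}(u-u')}\big(\mathbb E_\xi\,\phi(Mu'+N\xi)^2\big)^{1/2}.\tag{15}$$

Let $\psi=\ell-\ell^*$ and $\bar\psi=\min(1,|\psi|)$. We have $\mathbb E\psi\le\delta$ and $\mathbb Ee^{-\psi}=1$. Since $\psi+e^{-\psi}-1\ge\bar\psi^2/3$, it follows that $\mathbb E\bar\psi^2\le3\delta$.

Fix a unit vector $w\in\mathbb R^r$ and $0<\sigma\le1$. By (15) and Jensen's inequality, $\mathbb E\,\bar\psi(z+\sigma Mw,y)^2\le C\sqrt\delta$. The first two derivatives of $\psi$ along $Mw$ are bounded by $C\Lambda$, so

$$|w^TM^T(g-g^*)|\le C\Lambda\Big[\frac{\bar\psi(z+\sigma Mw,y)+\bar\psi(z,y)}\sigma+\sigma\Big].$$

Indeed, this is Taylor's formula if both values of $|\psi|$ are below $1$, and otherwise the bracket is at least $1$. Square, take expectations, set $\sigma=\delta^{1/8}$, and sum over an orthonormal basis of vectors $w$. This gives the first bound.

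For the second, take $\phi=\|\pi-\pi^*\|^2\le2$. Pinsker's inequality gives $\mathbb E\phi^2\le4\delta$ under the training distribution. Apply (15) and average over $u'\sim\mu$. ∎

### A.4 Proof of Theorem 1

We use a drift lemma in the style of Hajek [9], proved in Appendix D. Write $\mathbb E_t$ for expectation given the past at step $t$.

**Lemma 4.** *Let $v_0\ge2$, $a_0>0$ and $0<\epsilon\le\frac14$. Let $U_t\ge0$ be an adapted process with $U_0\le v_0-1$. Suppose that whenever $U_t\le v_0$,*

$$\mathbb E_t\exp\Big(\frac{|U_{t+1}-U_t|}{L_0\eta}\Big)\le2,\qquad\mathbb E_t[U_{t+1}-U_t]\le-a_0\eta\,(U_t-\epsilon/2).$$

*Then there are $c_1,C_1>0$, depending only on $v_0,a_0,L_0,\epsilon$, such that for $\eta\le c_1$ the following holds with probability at least $1-e^{-c_1/\eta}$. We have $U_t\le v_0$ for all $t\le e^{c_1/\eta}$, and $U_t\le2\epsilon$ for all $C_1/\eta\le t\le e^{c_1/\eta}$.*

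Take $U_t=\bar V(A_t)$. If $U_t\le v_0$, then $A_t\in\mathcal C$. Exact heads have uniformly bounded gradients there, so Lemma 2 applies to both kinds of head. For an exact head $\rho=0$. For a fitted head, Lemma 3 gives $\rho^2\le C\delta_0^{1/4}$, whatever the value of $\Lambda$.

Given $\epsilon$, choose $\delta_0$ small and then $d-m$ large, so that

$$C(\rho+\rho^2)+C_\Lambda\sqrt\eta\le a_0\epsilon/2.$$

Lemma 4 now applies. Since $1/\eta=(d-m)/(2Bh^2)$, it gives $V(A_t)\le2\epsilon$ with the required probability and in the required time range.

As $V(A)\to0$ we have $\Sigma\to h^2I$. By joint continuity and bounded convergence,

$$\sup_{\|u\|\le R}\mathbb E\big\|p_\Sigma(u+\Sigma^{1/2}\zeta)-p_h(u+h\zeta)\big\|^2\to0.\tag{16}$$

Proposition 1, (16) and the second bound of Lemma 3 give (5), once $\epsilon$ and $\delta_0$ are small enough. ∎

### A.5 Proof of Theorem 2

This is a two-timescale argument [7]. Constants may now also depend on $m$ and $\nu$. By Sobolev embedding, a function in $\mathcal H$ and its first two derivatives are bounded by $C$ times its norm. In particular, $z\mapsto k(z,\cdot)$ is bounded and Lipschitz in $\mathcal H$.

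*The regularized head.* The pair $(z,y)$ has the same law as $(Mu+(I-MM^T)^{1/2}\omega,\,y)$ with $\omega\sim N(0,I_m)$. So the expected loss $\mathcal L_M(F)$ of the head $\operatorname{softmax}F$ depends on $W$ only through $M$. Let $F_M$ minimize the $\lambda$-strongly convex functional $\mathcal L_M(F)+\frac\lambda2\|F\|_{\mathcal H}^2$.

For $A\in\mathcal C$, the exact logits $\log\pi^*$ grow at most linearly, and their derivatives of each positive order are uniformly bounded. Multiply them by a smooth cutoff at radius $\Theta=\log(1/\lambda)$. The result has squared norm at most $C\Theta^{m+2}$. Its excess loss is at most $Ce^{-\Theta}=C\lambda$, because $z$ has Gaussian tails. Comparing $F_M$ with it gives

$$\mathcal L_M(F_M)-\mathbb E\ell^*+\tfrac\lambda2\|F_M\|_{\mathcal H}^2\le C\lambda\Theta^{m+2}.$$

Thus $\operatorname{softmax}F_M$ is $(C\Theta^{m+2},\,C\lambda\Theta^{m+2})$-fitted. Both bounds of Lemma 3 tend to zero for this head as $\lambda\to0$, uniformly over $A\in\mathcal C$. Let $\rho_\lambda^2$ denote the first bound, and assume $\rho_\lambda\le1$.

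*Tracking.* If $\kappa\eta\lambda\le1$, then (6) gives $\|F_t\|_{\mathcal H}\le C/\lambda$ for all $t$. The same bound holds for $F_M$ whenever $\|M\|\le1$. For bounded $F$, the gradient

$$\nabla\mathcal L_M(F)=\mathbb E\big[(\operatorname{softmax}F(z)-\mathbf e_y)\,k(z,\cdot)\big]$$

is locally Lipschitz in $M$ on $\{\|M\|<1\}$. By strong convexity, so is $F_M$. Since $F_M$ is also bounded,

$$\|F_{M'}-F_M\|_{\mathcal H}\le C_\lambda\|M'-M\|\qquad\text{for }A\in\mathcal C,\ \|M'\|\le1.$$

Put $D_t=\|F_t-F_{M_t}\|_{\mathcal H}^2\le C_\lambda$. Update (6) is an unbiased stochastic gradient step of size $\kappa\eta$ for the regularized functional, with a bounded stochastic gradient. Expanding the square and using Lemma 2 gives, for $A_t\in\mathcal C$,

$$|D_{t+1}-D_t|\le C_{\lambda,\kappa}\eta S,\qquad\mathbb E_t[D_{t+1}-D_t]\le\eta\big[-2\kappa\lambda D_t+C_\lambda\sqrt{D_t}+C_{\lambda,\kappa}\eta\big].$$

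The quantity $\rho$ of Lemma 2 for the head $\pi_t$ is at most $\rho_\lambda+C_\lambda\sqrt{D_t}$.

*The joint drift.* Let $U_t=\bar V(A_t)+D_t/(1+D_t)$, so that $U_0\le v_0-1$. The function $D/(1+D)$ is concave, and $D_t$ is bounded. Hence, when $U_t\le v_0$,

$$\mathbb E_t[U_{t+1}-U_t]\le\eta\big[-a_0V(A_t)-c_\lambda\kappa D_t+C_\lambda\sqrt{D_t}+C\rho_\lambda+C_{\lambda,\kappa}\sqrt\eta\,\big]$$

with $c_\lambda>0$. Also $C_\lambda\sqrt{D_t}\le\frac12c_\lambda\kappa D_t+C'_\lambda/\kappa$. Given $\epsilon$, take $\lambda$ small, then $\kappa$ large, then $d$ large. The right side is then at most $-a_0\eta(U_t-\epsilon/2)$.

Lemma 4 gives $V(A_t)\le2\epsilon$ and $D_t\le4\epsilon$ in the required range. The second inequality implies $\sup_z\|F_t(z)-F_{M_t}(z)\|\le C\sqrt\epsilon$, where $C$ does not depend on $\lambda$. Together with (16) and Lemma 3 for $F_{M_t}$, this proves (5) for small $\epsilon$ and $\lambda$. ∎

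### A.6 Proof of Theorem 3

Dividing $W$ by $\sqrt T$ multiplies $g^*$ by $\sqrt T$ and replaces $\eta$ by $\eta/T$. So we may assume $T=1$ and $\eta=2B/d$.

Let $\Pi Q$ be obtained by clipping the eigenvalues of $Q$ to $[1,b_0]$. Then $D(Q)=\|Q-\Pi Q\|_F$ is the distance from $Q$ to the set $\{I\preceq\cdot\preceq b_0I\}$. Let $\tau$ be the first time at which $D(Q_t)>\varepsilon$. Before $\tau$ we have $\frac12I\preceq Q\preceq(b_0+1)I$. By Lemma 1, each moment of $g=g^*$ is then bounded by a constant.

One step changes $Q$ by

$$\Delta=-\frac2d\sum_b\big[g_b(N\xi_b)^T+(N\xi_b)g_b^T\big]+\frac4{d^2}\sum_{b,b'}(\xi_b\cdot\xi_{b'})\,g_bg_{b'}^T.$$

Hölder's inequality gives $\mathbb E\|\Delta\|_F^2\le Cm/d^2$. By Lemma 1,

$$\mathbb E\Delta=-\eta\big[H(Q-I)+(Q-I)H\big]+\frac{4B}{d^2}\,\mathbb E\big[(\|\xi\|^2-d)gg^T\big]+\frac{4B(B-1)}{d^2}\,\mathbb E[g\xi^T]\,\mathbb E[g\xi^T]^T.$$

The vector $g$ depends on $\xi$ only through $\omega=Q^{-1/2}N\xi$. The variable $\|\xi\|^2-\|\omega\|^2$ is independent of $(\omega,u,y)$ and has mean $d-r-m$. So the second term has Frobenius norm at most $Cm/d^2$. The third has norm at most $C/d^2$, since $\|\mathbb E\,g\xi^T\|_F^2\le\mathbb E\|g\|^2$ by Bessel's inequality.

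The matrices $Q-I$ and $Q-\Pi Q$ commute, and their product is positive semidefinite. Hence the first term has a nonpositive inner product with $Q-\Pi Q$. Therefore, before $\tau$,

$$\mathbb E\,D(Q+\Delta)^2\le\mathbb E\|Q+\Delta-\Pi Q\|_F^2\le D(Q)^2+Cm/d^2.$$

Since $D(Q_0)=0$, summation gives $\varepsilon^2\,\mathbb P(\tau\le t_1)\le\mathbb E\,D(Q_{\tau\wedge t_1})^2\le Cmt_1/d^2$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.** If $M=0$, the network is constant. Otherwise, let the rows of $O$ be an orthonormal basis of the range of $Q^{-1/2}M$, and put

$$s=OQ^{-1/2}Wx=OQ^{-1/2}Mu+\zeta'.$$

Here $\zeta'$ is a standard Gaussian of dimension at most $r$, independent of $(u,y)$. The map $x\mapsto s$ has norm at most $\beta$. By (11), the network is a function of $s$. Hence $f_y=P_y(s)/P(s)$, where $P_y$ is the joint density of $(s,y)$ and $P=\sum_yP_y$.

For a multi-index $\mathbf j$, let $\mathrm{He}_{\mathbf j}$ be the corresponding Hermite polynomial. Differentiating the Gaussian kernel gives

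$$\frac{|\partial^{\mathbf j}P_y(s)|}{P(s)},\ \frac{|\partial^{\mathbf j}P(s)|}{P(s)}\ \le\ \mathbb E\big[\,|\mathrm{He}_{\mathbf j}(\zeta')|\ \big|\ s\big].$$

By Jensen's inequality, these ratios have $L^p$ norms bounded in terms of $\mathbf j$ and $p$, for every finite $p$. By the quotient rule, each derivative of $P_y/P$ is a fixed polynomial in such ratios. Hölder's inequality therefore bounds its $L^p$ norm by $C_{q,p,r}$. Passing from $s$ to $x$ multiplies the Frobenius norm of the $q$-th derivative by at most $\beta^q$. ∎

**Proof of Corollary 1.** For (7), use $\beta^2=1+\|\Sigma^{-1}\|\le1+2/h^2$. For (8), use $\beta\le\|W\|\,\lambda_{\min}(Q)^{-1/2}$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

The first claim is the triangle inequality in $L^2$.

Let $v=u+h\zeta$, with $u$ drawn from the population, and let $\bar p(v)=\mathbb E[p^*(u)\mid v]$. For a fixed training set, orthogonality gives

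$$\mathcal E_h=\mathbb E\|\bar p(v)-p^*(u)\|^2+\mathbb E\|p_h(v)-\bar p(v)\|^2.$$

Conditional expectation is the best $L^2$ predictor, so the first term is at most $\mathbb E\|p^*(v)-p^*(u)\|^2\le rL^2h^2$.

For the second term we use the standard estimate for self-normalized averages [1]. Fix $v$, and let $\varphi$ be the density of $N(0,h^2I)$. Put $w_i=\varphi(v-u_i)$ and $\bar w=\mathbb Ew_1$. Then $\bar w$ is the density of $u+h\zeta$ at $v$, and

$$p_h-\bar p=\frac1{n\bar w}\sum_iw_i(\mathbf e_{y_i}-\bar p)+(p_h-\bar p)\Big(1-\frac1{n\bar w}\sum_iw_i\Big).$$

The first sum has independent centered terms, and two probability vectors are at squared distance at most $2$. Hence

$$\mathbb E\|p_h(v)-\bar p(v)\|^2\le\frac{8\,\mathbb Ew_1^2}{n\bar w^2}.$$

After integration against $\bar w\,dv$, it remains to bound $\int\mathbb Ew_1^2/\mathbb Ew_1\,dv$.

Partition the support into at most $\mathcal N(h)$ cells of diameter at most $h$, and discard those of zero mass. Let $\mathbb E_j$ denote expectation over independent points $u,u'$ conditioned on cell $j$. By Jensen's inequality for the reciprocal,

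$$\frac{\mathbb Ew_1^2}{\mathbb Ew_1}\le\sum_j\frac{\mathbb E_j\,\varphi(v-u)^2}{\mathbb E_j\,\varphi(v-u')}\le\sum_j\mathbb E_j\frac{\varphi(v-u)^2}{\varphi(v-u')}.$$

The last fraction integrates over $v$ to $e^{\|u-u'\|^2/h^2}\le e$. Since $8e<22$, this proves (9).

For (10), the training points are almost surely distinct. Given $u$, the variable $\log(w_i/w_j)$ is Gaussian with standard deviation $\|u_i-u_j\|/h$. Its absolute value thus tends to infinity in probability as $h\to0$, for all $i\ne j$. One weight then dominates the others, so the distance from $p_h(v)$ to the set $\{\mathbf e_y\}$ tends to zero in probability. All quantities are bounded, and (10) follows. ∎

### C.2 Proof of Theorem 6

Use the notation of Appendix B. A perturbation of $x$ of norm at most $\varrho$ moves $s$ by a vector $w$ with $\|w\|\le\sigma:=\beta\varrho$. We have

$$\frac{P_y(s+w)}{P_y(s)}=e^{-\|w\|^2/2}\,\mathbb E\big[e^{-w\cdot\zeta'}\mid s,y\big],$$

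and the same identity holds for $P$ without conditioning on $y$. So the loss increases by

$$\log\mathbb E\big[e^{-w\cdot\zeta'}\mid s\big]-\log\mathbb E\big[e^{-w\cdot\zeta'}\mid s,y\big]\le\log\mathbb E\big[e^{\sigma\|\zeta'\|}\mid s\big]+\sigma\,\mathbb E\big[\|\zeta'\|\mid s,y\big].$$

The right side does not depend on $w$. Its mean is at most $\log\mathbb Ee^{\sigma\|\zeta'\|}+\sigma\sqrt r$. Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|$ gives $\log\mathbb Ee^{\sigma\|\zeta'\|}\le\sigma\sqrt r+\sigma^2/2$. ∎

## D Additional proofs

### D.1 Proof of Proposition 2

Suppose $w^TK(\Sigma)w=0$ for some $w\ne0$ and $\Sigma\succ0$. Then each $p_{\Sigma,y}$ is constant in the direction $w$. Put $w'=\Sigma^{-1}w$. For $\sigma\in\mathbb R$,

$$p_{\Sigma,y}(\sigma w)=\frac{\sum_{i:\,y_i=y}c_i\,e^{\sigma w'\cdot u_i}}{\sum_ic_i\,e^{\sigma w'\cdot u_i}}$$

with all $c_i>0$, and this ratio is a positive constant. Exponentials with distinct rates are linearly independent. So each value of $w'\cdot u_i$ is taken by points of every label, and hence by at least two points.

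The sample therefore splits into groups of size at least two, on each of which $w'\cdot u$ is constant. Subtracting the first member of each group from the others gives at least $n/2\ge r$ vectors orthogonal to $w'$.

Now fix any such partition of $\{1,\dots,n\}$ and condition on the first members. The remaining points are independent and almost surely avoid any given affine hyperplane. Adding them one at a time shows that the differences span $\mathbb R^r$ almost surely. There are finitely many partitions, so almost surely no such $w'$ exists. ∎

### D.2 Proof of Lemma 4

Let $Y=(U_{t+1}-U_t)/\eta$. For $U_t\le v_0$ and $0<\theta\le1/(2L_0)$, the exponential moment bound gives

$$\mathbb E_te^{\theta Y}\le\min\{2,\ 1+\theta\,\mathbb E_tY+C_{L_0}\theta^2\}.$$

Fix $\theta$ so small that $C_{L_0}\theta\le a_0\epsilon/4$ and $\vartheta:=1-\theta a_0\epsilon/4>0$. When $\epsilon\le U_t\le v_0$, we then have $\mathbb E_te^{\theta Y}\le\vartheta$.

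Let $\tau$ be the first time at which $U_t>v_0$, and put $\Phi_t=\mathbb E[e^{\theta U_t/\eta}\mathbf 1_{\tau\ge t}]$. Splitting according to whether $U_t\ge\epsilon$ gives $\Phi_{t+1}\le\vartheta\Phi_t+2e^{\theta\epsilon/\eta}$. Therefore

$$\Phi_t\le\vartheta^te^{\theta(v_0-1)/\eta}+\frac{2}{1-\vartheta}\,e^{\theta\epsilon/\eta}.$$

Put $C'=1+2/(1-\vartheta)$. Markov's inequality gives $\mathbb P(\tau=t)\le C'e^{-\theta/\eta}$ for every $t$. If $t\ge C_1/\eta$ with $C_1$ large, the first term in the bound for $\Phi_t$ is at most $1$, and so

$$\mathbb P(\tau\ge t,\ U_t>2\epsilon)\le C'e^{-\theta\epsilon/\eta}.$$

Summing both estimates over $t\le e^{c_1/\eta}$, with $c_1<\theta\epsilon/3$ sufficiently small, proves the lemma. ∎
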